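\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\im}{\mathrm{j}}
\newcommand{\hh}{\mathsf{H}}
\newcommand{\poly}{\mathrm{poly}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\thesection}{\Roman{section}}

\title{Verifying dissipativity under sample-wise noise bounds:\\
a test that is exact with high probability\\ for long random experiments on single-peak systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dissipativity of an unknown linear system can be verified from noisy input-state data by showing that all systems consistent with the data are dissipative. If every noise sample is bounded in norm, the available tractable conditions are only sufficient. We present a semidefinite program of polynomial size that contains the test of Koch, Berberich and Allg\"ower, and we prove a converse for it. Let the system be stable and controllable, with a single nondegenerate critical frequency at which it is sensitive to the uncertainty. Let the inputs be Gaussian and the noise uniform in its ball. Then, after a number of samples polynomial in the dimensions and condition numbers of the system, the program is with high probability necessary and sufficient. No common storage function is required. For arbitrary data and convex, strictly feasible quadratic noise bounds, its error on such systems is quadratic in the diameter of the consistent set, if that diameter is small. No polynomial-time method achieves a higher order unless $\mathrm{P}=\mathrm{NP}$.
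\end{abstract}

\section{Introduction}
A single sufficiently rich trajectory determines the behavior of a controllable linear time-invariant system \cite{Willems05}. This fact has led to methods that analyze and control such systems directly from data, with guarantees of the kind known from model-based theory \cite{Persis,Informativity}. Dissipativity \cite{Willems72} is a natural target for these methods, because a bound on the gain or on the shortage of passivity suffices to apply the classical feedback theorems.

Koch, Berberich and Allg\"ower \cite[Theorem~9]{Koch20} gave a linear matrix inequality (LMI) that guarantees dissipativity from one input-state trajectory whose noise obeys one quadratic matrix inequality. Their condition is only sufficient. It was sharpened in \cite{Koch22,Waarde22}, and the matrix S-lemma \cite{Slemma} gives a necessary and sufficient condition for a storage function \emph{common} to all consistent systems \cite{Waarde22}. The same has recently been achieved for Frobenius norm bounds \cite{Huang}. All these results concern one aggregate bound on the noise. Often, as in the second example of \cite{Koch20}, one knows a bound $|w_k|\le\bar w$ on every sample. The standard approach then uses one scalar multiplier per sample \cite{Slemma,Bisoffi,Berberich}. Sum-of-squares relaxations are also available \cite{Martin,SchererHol}, but their convergence guarantees require growing degrees. As noted in \cite{Huang}, no tractable necessary and sufficient condition is known for this noise model.

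In this paper, we give one semidefinite program (SDP) that is feasible whenever the test of \cite{Koch20} is (Theorem~\ref{thm:test}). Our main result, Theorem~\ref{thm:main}, states that this SDP is with high probability \emph{necessary and sufficient} under sample-wise bounds, after polynomially many samples. It requires Gaussian inputs, uniform noise entering through a matrix of full column rank, and a stable, controllable system with one nondegenerate critical frequency and nonzero sensitivity. Exactness refers to dissipativity of each consistent system with its own storage function. Some restriction is unavoidable, since the problem is coNP-hard for arbitrary data (Proposition~\ref{prop:hard}). Without the conditions on the critical frequency, the certified gain still converges to the true one at the rate $1/N$ in the data length $N$. In contrast, for a class of resonant systems, the tests with one scalar multiplier per sample converge no faster than $1/\log N$, and not at all for bounded inputs (Proposition~\ref{prop:floor}).

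The SDP is assembled from known parts: affine parameter-dependent storage functions \cite{Gahinet} (parameter dependence is suggested for this problem in \cite[Remark~5]{Koch22}), matrix sum-of-squares multipliers \cite{SchererHol}, and products of valid inequalities \cite{Sherali,Sturm}. Our bound on the diameter of the consistent set uses the covering argument of set-membership estimation \cite{Li,Xu}. Lemma~\ref{lem:lp} is in the spirit of smoothed analysis \cite{Spielman,Kelner}, but needs its own proof because the constraint vectors are dependent rank-one matrices and the objective is fixed. The contribution of this paper is the converse theory.

\section{Problem setup}
We consider the system
\begin{align*}
x_{k+1}=Ax_k+Bu_k+B_ww_k,\qquad y_k=Cx_k+Du_k,
\end{align*}
with $x_k\in\R^n$, $u_k\in\R^m$ and $w_k\in\R^q$. The matrices $B_w,C,D$ are known and $\Theta_*=(A\ \ B)$ is unknown. We write $z=(x,u)\in\R^d$ with $d=n+m$. An experiment with unknown noise $\hat W=(\hat w_0\ \cdots\ \hat w_{N-1})$ provides
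\[
Z=(z_0\ \cdots\ z_{N-1}),\qquad X_+=(x_1\ \cdots\ x_N).
\]
As in \cite{Koch20}, $Z$ has full row rank. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|$ for the spectral norm.

The noise is known to satisfy finitely many bounds $\Phi_j(\hat W)\succeq0$, where each $\Phi_j$ is a symmetric matrix polynomial of degree at most two. The setting of \cite{Koch20} is the single bound
\begin{align}\label{eq:qmi}
\Phi(W)=\binom WI^{\!\top}\Pi_w\binom WI,\qquad \Pi_w=\begin{pmatrix}Q_w&S_w\\S_w^\top&R_w\end{pmatrix}.
\end{align}
Sample-wise bounds correspond to
\begin{align}\label{eq:sample}
\Phi_k(W)=\bar w^2-|w_k|^2,\qquad k=0,\dots,N-1.
\end{align}
The set of consistent systems is
\[
\Sigma=\{\Theta\mid X_+=\Theta Z+B_wW\text{ for some $W$ with all }\Phi_j(W)\succeq0\}.
\]

A quadratic supply rate $u^\top Ru+2y^\top Su+y^\top Qy$ is a known quadratic form $s(z)$. Define the symmetric matrix $L(\Theta,P,\rho)$ by
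\[
z^\top L(\Theta,P,\rho)z=s(z)+\rho|u|^2+x^\top Px-(\Theta z)^\top P\,\Theta z .
\]

\begin{definition}
The system $\Theta$ is \emph{$\rho$-dissipative} if $L(\Theta,P,\rho)\succeq0$ for some $P=P^\top$. Its \emph{index} $\rho(\Theta)$ is the infimum of these $\rho$. We put $\rho_*=\rho(\Theta_*)$ and $\rho_\Sigma=\sup_{\Theta\in\Sigma}\rho(\Theta)$.
\end{definition}

The case $\rho=0$ is $(Q,S,R)$-dissipativity with a quadratic storage function. As in \cite{Koch20}, we impose no sign on $P$ (but see Remark~\ref{rem:sign}). For a stable, controllable system, the index is the squared $\mathcal L_2$-gain if $s=-|y|^2$, and the input-feedforward shortage of passivity if $s=u^\top y$. The number $\rho_\Sigma$ is the best bound on $\rho_*$ that the data guarantee.

We call $z\in\mathbb C^d$ a \emph{sinusoid} of $\Theta$ with frequency $\omega$ if $\Theta z=e^{\im\omega}x$, and \emph{normalized} if $|u|=1$. With $s$ extended to a Hermitian form, a normalized sinusoid satisfies
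\begin{align}\label{eq:sin}
z^\hh L(\Theta,P,\rho)z=s(z)+\rho\quad\text{for all }P,\qquad\text{and hence}\quad\rho(\Theta)\ge-s(z).
\end{align}
The converse is the Kalman--Yakubovich--Popov lemma.

\begin{theorem}[\cite{Rantzer}]\label{thm:kyp}
Let $A$ be Schur stable, $(A,B)$ controllable and $M$ real symmetric. Then $z^\hh Mz\ge0$ for all sinusoids of $\Theta_*$ if and only if there is a real symmetric $P$ with $z^\top Mz+x^\top Px-(\Theta_*z)^\top P\,\Theta_*z\ge0$ for all $z\in\R^d$.
\end{theorem}

\section{A dissipativity test from noisy input-state trajectories}
Let $\theta\mapsto W(\theta)$, $\theta\in\R^{n_\theta}$, be an affine parametrization of all $W$ for which $X_+-B_wW=\Theta Z$ has a solution. This solution is $\Theta(\theta)=(X_+-B_wW(\theta))Z^\dagger$. If $B_w$ has full column rank, we take any solution $(W_0,\Theta_0)$ and use
\begin{align}\label{eq:par}
W(\theta)=W_0+\theta Z,\qquad\Theta(\theta)=\Theta_0-B_w\theta,\qquad\theta\in\R^{q\times d},\quad n_\theta=qd,
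\end{align}
with $\theta$ identified with the vector of its entries $\theta_i$. Then $\Sigma=\Theta(\mathcal T)$, where
\[
\mathcal T=\{\theta\mid\Phi_j(W(\theta))\succeq0\text{ for all }j\}.
\]

We introduce three convex cones of polynomials that are nonnegative for $\theta\in\mathcal T$. The cone $\mathcal L$ consists of the affine functions $\ell(\theta)$ for which there are $Y_j\succeq0$ with
\[
\ell(\theta)\ge\sum_j\operatorname{tr}\big(Y_j\Phi_j(W(\theta))\big)\quad\text{for all }\theta\in\R^{n_\theta}.
\]
Let $\underline\theta_i$ and $\overline\theta_i$ be the infimum and supremum of $\theta_i$ on $\mathcal T$. The cone $\mathcal Q$ consists of the functions
\[
\ell_0+\sum_i\big((\overline\theta_i-\theta_i)\ell_i^++(\theta_i-\underline\theta_i)\ell_i^-\big),\qquad\ell_0,\ell_i^\pm\in\mathcal L,
\]
where terms with an infinite bound are omitted. Finally, put
\[
x_+=\Theta(\theta)z,\qquad v=(z,x_+),\qquad\chi=(v,\ \theta\otimes v).
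\]
The cone $\mathcal C$ consists of the following polynomials in $(\theta,z)$:
\[
\chi^\top G\chi+\sum_j\operatorname{tr}\big(\Lambda_j(\Phi_j(W(\theta))\otimes vv^\top)\big)+f(\theta)|v|^2,\qquad G\succeq0,\quad\Lambda_j\succeq0,\quad f\in\mathcal Q.
\]
A rank-one $\Lambda_j$ produces $\zeta^\top\Phi_j(W(\theta))\zeta$, where $\zeta$ is any linear function of $v$. The test asks for a symmetric $P(\theta)=P_0+\sum_i\theta_iP_i$ such that
\begin{align}\label{eq:sdp}
\mathcal D:=s(z)+\rho|u|^2+x^\top P(\theta)x-x_+^\top P(\theta)x_+\ \in\ \mathcal C.
\end{align}
Let $\hat\rho$ be the infimum of the feasible $\rho$. Feasibility is preserved when $\rho$ increases, and it does not depend on the choice of the origin for $\theta$.

Membership in $\mathcal L$ is an LMI, so comparing coefficients turns \eqref{eq:sdp} into an SDP of polynomial size. For \eqref{eq:sample} and \eqref{eq:par}, it has $(2n_\theta+1)N$ scalar multipliers and $N$ blocks of order $2n+m$, and the remaining variables do not grow with $N$. The numbers $\underline\theta_i,\overline\theta_i$ then come from $2n_\theta$ second-order cone programs.

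We compare \eqref{eq:sdp} with two earlier conditions. The first is \cite[Theorem~9]{Koch20}. It assumes $Q\preceq0$ and asks for $\mathcal G$ with $Z\mathcal G=I$, $P\succ0$ and $\tau>0$ such that
\begin{align}\label{eq:old}
s(z)+x^\top Px-(X_+\mathcal Gz-B_w\tilde w)^\top P(X_+\mathcal Gz-B_w\tilde w)-\tau\binom{\tilde w}{\mathcal Gz}^{\!\top}\Pi_w\binom{\tilde w}{\mathcal Gz}
\end{align}
is positive definite in $(z,\tilde w)$. The second uses one multiplier per sample \cite{Slemma,Bisoffi,Berberich}. It certifies a common storage function on a set
\begin{align}\label{eq:Etau}
\mathcal E_\tau=\Big\{\theta\ \Big|\ \sum_k\tau_kw_k(\theta)w_k(\theta)^\top\preceq\bar w^2I\Big\},\qquad\tau_k\ge0,\quad\sum_k\tau_k=1.
\end{align}
For positive weights, this set is described by $\Phi_\tau(W)=\bar w^2\operatorname{diag}(\tau)^{-1}-W^\top W\succeq0$.

\begin{theorem}\label{thm:test}
\leavevmode
\begin{enumerate}
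\item[a)] If \eqref{eq:sdp} is feasible, then every system in $\Sigma$ is $\rho$-dissipative. In particular, $\rho_*\le\rho_\Sigma\le\hat\rho$.
\item[b)] If \eqref{eq:qmi} is one of the noise bounds and the condition of \cite[Theorem~9]{Koch20} holds, then \eqref{eq:sdp} holds with $\rho=0$ and the same $P$.
\item[c)] Let $B_w$ have full column rank. Let $\Phi$ be one of the noise bounds, of the form \eqref{eq:qmi} with $Q_w\prec0$, or let $\Phi=\Phi_\tau$ in the case \eqref{eq:sample}. Suppose that $\Phi(W(\theta))\succ0$ for some $\theta$. If one matrix $P$ satisfies $L(\Theta(\theta),P,\rho)\succeq0$ whenever $\Phi(W(\theta))\succeq0$, then \eqref{eq:sdp} holds with this $P$.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Every element of $\mathcal C$ is nonnegative on $\mathcal T\times\R^d$.

b) Substitute $\tilde w=W(\theta)\mathcal Gz$ in \eqref{eq:old}. Then $X_+\mathcal Gz-B_w\tilde w=x_+$, and $(z,\tilde w)$ is linear in $\chi$. Hence $\mathcal D-\tau(\mathcal Gz)^\top\Phi(W(\theta))\mathcal Gz=\chi^\top G\chi$ with $G\succeq0$.

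c) Choose the origin so that $\Phi(W_0)\succ0$, and define
\[
\psi(z,e)=\min_{Z\zeta=z}\binom{W_0\zeta+e}{\zeta}^{\!\top}\Pi_w\binom{W_0\zeta+e}{\zeta}.
\]
The minimizer $\zeta$ is linear in $(z,e)$. Moreover, $\Phi(W(\theta))\succeq0$ if and only if $\psi(z,\theta z)\ge0$ for all $z$. Since $\psi(\cdot,0)$ is positive definite and $\psi(0,e)\le e^\top Q_we$, completing the square gives
\[
\psi(z,e)=z^\top R_1z-(e-\theta_cz)^\top R_2(e-\theta_cz),\qquad R_1,R_2\succ0.
\]
Let $\psi(z,e)\ge0$ and $(z,e)\ne0$, so that $z\ne0$. The matrix $\theta=\theta_c+(e-\theta_cz)z^\top R_1/(z^\top R_1z)$ satisfies $\theta z=e$ and, by Cauchy--Schwarz, $\Phi(W(\theta))\succeq0$. Thus $\mathcal D$, read as a form in $(z,e)$ through $x_+=\Theta_0z-B_we$, is nonnegative wherever $\psi$ is. As $\psi$ takes positive values, the S-lemma \cite{Polik} gives $a\ge0$ such that $\mathcal D-a\psi$ is positive semidefinite.

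Now substitute $e=\theta z=B_w^\dagger(\Theta_0z-x_+)$. Then $(z,e)$ and $\zeta$ are linear in $v$, and $\psi=\zeta^\top\Phi(W(\theta))\zeta$. This lies in $\mathcal C$ if $\Phi$ is a noise bound. For $\Phi_\tau$ we have
\[
\zeta^\top\Phi_\tau\zeta=\sum_k\frac{\zeta_k^2}{\tau_k}\Phi_k+\Big(\sum_k\frac{|\zeta_kw_k|^2}{\tau_k}-\Big|\sum_k\zeta_kw_k\Big|^2\Big).
\]
The bracket is a positive semidefinite form in the vectors $\zeta_kw_k(\theta)$, which are linear in $\chi$.
\end{proof}

\section{Conservatism for small sets of consistent systems}
In this section the data are arbitrary, and we bound $\hat\rho-\rho_\Sigma$ in terms of $r=\operatorname{diam}\mathcal T$.

\begin{assumption}\label{ass:sys}
$A$ is Schur stable, $(A,B)$ is controllable, and $B_w$ has full column rank.
\end{assumption}

This assumption is in force from now on. The sinusoids of $\Theta_*$ are the vectors $\Gamma(\omega)u$, where $\Gamma(\omega)=\binom{(e^{\im\omega}I-A)^{-1}B}{I}$. Define the Hermitian matrix $\Psi(\omega)$ by $u^\hh\Psi(\omega)u=s(\Gamma(\omega)u)+\rho_*|u|^2$. By Theorem~\ref{thm:kyp}, it is positive semidefinite for all $\omega$ and singular for some $\omega$.

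\begin{definition}
The system is \emph{regular} if $\det\Psi$ has exactly one zero $\omega_*$ in $[0,\pi]$ and this zero has multiplicity two. We speak of the \emph{real case} if $\omega_*\in\{0,\pi\}$ and of the \emph{complex case} otherwise.
\end{definition}

For the $\mathcal L_2$-gain, regularity says that the largest singular value of the frequency response has only one global maximum in $[0,\pi]$, where it is simple and has nonzero curvature. For $z\in\mathbb C^d$, let $\mathcal K(z)=\operatorname{span}\{\Re z,\Im z\}$. Let $\Xi(x)=x$ in the real case and $\Xi(x)=(\Re x\ \ \Im x)$ in the complex case.

\begin{lemma}\label{lem:kernel}
A regular system has a normalized sinusoid $z_*$ of frequency $\omega_*$, real in the real case, and a matrix $P_*$ such that $L_*=L(\Theta_*,P_*,\rho_*)\succeq0$ has kernel $\mathcal K(z_*)$. Moreover, $\Xi(x_*)$ has full column rank.
\end{lemma}

\begin{proof}
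Since $\Psi\succeq0$ is smooth, its compression to $\ker\Psi(\omega_*)$ vanishes to second order at $\omega_*$. By the min-max principle, so does every eigenvalue that vanishes there. Regularity thus implies that the kernel is spanned by one unit vector $u_*$, which we take real in the real case. It also implies that the smallest eigenvalue is at least a positive multiple of $(\omega-\omega_*)^2$ near $\omega_*$.

Put $z_*=\Gamma(\omega_*)u_*$, and let $E$ be the orthogonal projector onto $\mathcal K(z_*)^\perp$. The eigenvector of the smallest eigenvalue is smooth near $\omega_*$, and $E\Gamma(\omega_*)u_*=0$. Hence $\Psi\succeq\epsilon\Gamma^\hh E\Gamma$ near $\omega_*$ for some $\epsilon>0$. By conjugation and compactness, this holds for all $\omega$ after decreasing $\epsilon$. Theorem~\ref{thm:kyp} gives $P_*$ with $L_*\succeq\epsilon E$, and \eqref{eq:sin} gives $L_*z_*=0$.

For every $\omega$, the map $z\mapsto\Theta_*z-e^{\im\omega}x$ sends $\operatorname{span}_{\mathbb C}\{z_*,\bar z_*\}$ into $\operatorname{span}_{\mathbb C}\{x_*,\bar x_*\}$. It is injective on this space when $\Psi(\omega)\succ0$, so the two spaces have equal dimension. In particular $x_*\ne0$. In the complex case, $z_*$ and $\bar z_*$ are independent because $e^{\im\omega_*}\ne e^{-\im\omega_*}$, so the dimension is two.
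\end{proof}

Fix $P_*$ with $L_*\succeq0$, chosen as in Lemma~\ref{lem:kernel} if the system is regular. Let $\mathcal R=(B\ \ AB\ \cdots\ A^{n-1}B)$. We measure size and conditioning by a number $\kappa\ge2$ that bounds
\[
d,\quad\|\Theta_*\|,\quad\|B_w\|,\quad\max_{|z|=1}|s(z)|,\quad\sum_{k\ge0}\|A^k\|,\quad\|\mathcal R^\dagger\|,\quad\|P_*\|.
\]
For a regular system, $1/\kappa$ must also be a lower bound for the positive eigenvalues of $L_*$, for $\sigma_{\min}(\Xi(x_*))$ and, in the complex case, for $\sin\omega_*$. The number $\kappa$ does not depend on the data and is not needed to run the test.

Throughout, $c$ is an absolute constant that may change between occurrences. We write $O(a)$ for a quantity of norm at most $\kappa^ca$, and ``small'' means at most $\kappa^{-c}$. The \emph{sensitivity} of a regular system is
\begin{align}\label{eq:g}
g_*=-2\Re\big(e^{\im\omega_*}B_w^\top P_*x_*z_*^\hh\big)\in\R^{q\times d}.
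\end{align}

\begin{lemma}\label{lem:pert}
Let the system be regular and let $\|\Theta-\Theta_*\|\le\epsilon$ with $\epsilon$ small. Then there are $P=P_*+O(\sqrt\epsilon)$ and a normalized sinusoid $z=z_*+O(\sqrt\epsilon)$ of $\Theta$, with frequency $\omega=\omega_*+O(\sqrt\epsilon)$, such that $L(\Theta,P,\rho(\Theta))$ has kernel $\mathcal K(z)$ and its other eigenvalues are at least $1/(2\kappa)$. In the real case, $z$ is real and $\omega=\omega_*$. If $g$ is formed from $(P,z,\omega)$ as in \eqref{eq:g}, then
\begin{align}\label{eq:taylor}
\rho(\Theta-B_w\theta)\ge\rho(\Theta)+\langle g,\theta\rangle-O(|\theta|^2)\quad\text{for small }\theta.
\end{align}
The index is continuous on this neighborhood of $\Theta_*$.
\end{lemma}

\begin{proof}
The resolvent of the state matrix of $\Theta$ is bounded by $2\kappa$ on and outside the unit circle. Let $\rho'$ be the maximum of $-s$ over the normalized sinusoids of $\Theta$. In the real case, admit only real sinusoids of frequency $\omega_*$. Then $\rho'$ is continuous in $\Theta$, and $\rho'=\rho_*+O(\epsilon)$. Let $z$ be a maximizer, with frequency $\omega\in[0,\pi]$.

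The matrix $L'=L(\Theta,P_*,\rho')=L_*+O(\epsilon)$ satisfies $z^\hh L'z=0$ by \eqref{eq:sin}. Hence $z^\hh L_*z=O(\epsilon)$, which gives
\[
z=a_1z_*+a_2\bar z_*+O(\sqrt\epsilon),\qquad L'z=O(\sqrt\epsilon).
\]
In the real case it follows that $z=\pm z_*+O(\sqrt\epsilon)$. In the complex case, inserting the expansion into $\Theta z=e^{\im\omega}x$ shows that $a_1(e^{\im\omega_*}-e^{\im\omega})$ and $a_2(e^{-\im\omega_*}-e^{\im\omega})$ are $O(\sqrt\epsilon)$. As $|e^{-\im\omega_*}-e^{\im\omega}|\ge\sin\omega_*$, we get $a_2=O(\sqrt\epsilon)$, then $|a_1|=1+O(\sqrt\epsilon)$, and then $\omega=\omega_*+O(\sqrt\epsilon)$. In both cases a change of phase gives $z=z_*+O(\sqrt\epsilon)$.

Let $F=(I\ \ 0)-e^{-\im\omega}\Theta$. The form $L'$ is positive semidefinite on $\ker F$ and vanishes at $z$. Thus $L'z=-F^\hh\eta$ for some $\eta$. The first $n$ rows of this equation give $\eta=O(\sqrt\epsilon)$, with $\eta$ real in the real case. In the complex case, vary the frequency with $u$ fixed. Differentiating $Fz=0$ gives $F\dot z=-\im x$, and optimality of $\omega$ gives
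\[
0=\Re(\dot z^\hh L'z)=-\Re(\im x^\hh\eta).
\]
So $x^\hh\eta$ is real. In both cases, therefore, $X=\Xi(x)$ and $Y=\Xi(\eta)$ have a symmetric product $X^\top Y$. The symmetric matrix
\[
P'=YX^\dagger+(YX^\dagger)^\top-(X^\dagger)^\top X^\top YX^\dagger=O(\sqrt\epsilon)
\]
satisfies $P'x=\eta$. For $P=P_*+P'$ we obtain $L(\Theta,P,\rho')z=L'z+F^\hh P'x=0$. The matrix $L(\Theta,P,\rho')=L_*+O(\sqrt\epsilon)$ thus vanishes on $\mathcal K(z)$, which has the dimension of $\ker L_*$. By Weyl's inequality, its other eigenvalues are at least $1/(2\kappa)$. With \eqref{eq:sin}, this proves $\rho(\Theta)=\rho'$.

Finally, let $z'=z+O(|\theta|)$ be the sinusoid of $\Theta-B_w\theta$ with the same $u$ and $\omega$. Since $L(\Theta,P,\rho')z=0$,
\[
s(z')+\rho'=z'^\hh L(\Theta-B_w\theta,P,\rho')z'=2\Re\big((B_w\theta z)^\hh P\Theta z\big)+O(|\theta|^2)=-\langle g,\theta\rangle+O(|\theta|^2).
\]
Now \eqref{eq:sin} gives \eqref{eq:taylor}.
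\end{proof}

We can now state the deterministic converse to Theorem~\ref{thm:test}a).

\begin{theorem}\label{thm:det}
There is an absolute constant $c$ with the following property. Let Assumption~\ref{ass:sys} hold. Let all $\Phi_j$ be concave in the semidefinite order, let some $\theta$ satisfy all bounds strictly, and let $r\le\kappa^{-c}$.
\begin{enumerate}
\item[a)] We have $\hat\rho-\rho_*\le\kappa^cr$.
\item[b)] If the system is regular, then $\hat\rho-\rho_\Sigma\le\kappa^cr^2$.
\item[c)] Let the system be regular, and suppose that one point of $\mathcal T$ maximizes $\langle g,\cdot\rangle$ over $\mathcal T$ for all $g$ with $|g-g_*|\le\kappa^c\sqrt r$. Then \eqref{eq:sdp} is feasible if and only if all systems in $\Sigma$ are $\rho$-dissipative.
\end{enumerate}
\end{theorem}

\begin{proof}
By strict feasibility, $r>0$. By Lagrange duality, $\mathcal L$ contains every affine function that is nonnegative on $\mathcal T$. Whenever the origin lies in $\mathcal T$, we therefore have
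\begin{align}\label{eq:ball}
(r\pm\theta_i)\ell\in\mathcal Q\quad\text{for all }\ell\in\mathcal L,\qquad n_\theta r^2-|\theta|^2\in\mathcal Q.
\end{align}
Write $v=Jz+e$ with $J=\binom I{\Theta(0)}$ and $e=(0,-B_w\theta z)$. Note that $e$ is linear in $\theta\otimes v$ and that $|\theta\otimes v|^2=|\theta|^2|v|^2$.

a) Place the origin at the true system. Let $M=O(1)$ be symmetric with $J^\top MJ\succeq0$. In
\[
v^\top Mv=z^\top J^\top MJz+2v^\top Me-e^\top Me,
\]
the right side becomes a positive semidefinite form in $\chi$ after adding $\kappa^c(r|v|^2+r^{-1}|\theta\otimes v|^2)$. By \eqref{eq:ball},
\begin{align}\label{eq:first}
v^\top Mv+\kappa^cr|v|^2\in\mathcal C.
\end{align}
Let $P_s=4(1+\kappa^2)\sum_k(A^k)^\top A^k$. By Young's inequality, there is $\rho_s=O(1)$ with $\rho_s|u|^2+x^\top P_sx-x_+^\top P_sx_+\ge2|v|^2$ at $\theta=0$. For small $r$, \eqref{eq:first} yields
\begin{align}\label{eq:lyap}
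\rho_s|u|^2+x^\top P_sx-x_+^\top P_sx_+-|v|^2\in\mathcal C.
\end{align}
Now apply \eqref{eq:first} to $\mathcal D$ with $P(\theta)=P_*$ and $\rho=\rho_*$, and add $\kappa^cr$ times \eqref{eq:lyap}. This proves a).

\emph{A representation of $\mathcal D$.} Let the system be regular, and place the origin at any point of $\mathcal T$. Let $P_0,z_\circ,\omega_\circ,g_\circ$ be given by Lemma~\ref{lem:pert} for $\Theta(0)$. Put
\[
\rho=\rho(\Theta(0))\le\rho_\Sigma,\qquad L_\circ=L(\Theta(0),P_0,\rho),\qquad\ell(\theta)=-\langle g_\circ,\theta\rangle/|Jz_\circ|^2.
\]
We claim that there are $P_i$, $G\succeq0$ and $0<a=O(1)$ with
\begin{align}\label{eq:rep}
\mathcal D=\chi^\top G\chi+(\ell(\theta)-a|\theta|^2)|v|^2.
\end{align}
Write $\mathcal D-\ell|v|^2=v^\top(M_0+\sum_i\theta_iM_i)v$. Substituting $v=Jz+e$ gives
\begin{align}\label{eq:expand}
\mathcal D-\ell|v|^2=z^\top L_\circ z+\sum_i\theta_iz^\top F_iz+\Big(e^\top M_0e+\sum_ie^\top M_i(\theta_iv+J\theta_iz)\Big),
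\end{align}
where the symmetric matrices $F_i$ are defined by
\[
\sum_i\theta_iz^\top F_iz=2(B_w\theta z)^\top P_0\Theta(0)z-\ell(\theta)|Jz|^2+\sum_i\theta_i\big(x^\top P_ix-(\Theta(0)z)^\top P_i\Theta(0)z\big).
\]
By the choice of $\ell$, we have $z_\circ^\hh F_iz_\circ=0$ for any $P_i$. In the real case, take $P_i=0$. In the complex case, $z_\circ^\top F_iz_\circ$ is the sum of $(1-e^{2\im\omega_\circ})x_\circ^\top P_ix_\circ$ and an $O(1)$ term that is independent of $P_i$. Choose $h=O(1)$ with $h^\top x_\circ=1$ and $\bar h^\top x_\circ=0$. Then $P_i=2\Re(\beta_ihh^\top)$ satisfies $x_\circ^\top P_ix_\circ=\beta_i$, so some complex $\beta_i=O(1)$ makes $z_\circ^\top F_iz_\circ=0$.

In both cases, the form $F_i$ now vanishes on $\mathcal K(z_\circ)$. With the orthogonal projector $E$ onto $\mathcal K(z_\circ)^\perp$, this means
\[
\theta_iz^\top F_iz=(Ez)^\top F_i(2I-E)\,\theta_iz.
\]
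Thus the middle term in \eqref{eq:expand} is bilinear in $Ez$ and $\theta\otimes v$, and the last term is quadratic in $\theta\otimes v$. Both have norm $O(1)$. Since $L_\circ\succeq E/(2\kappa)$, adding $a|\theta\otimes v|^2$ with a suitable $a=O(1)$ produces a positive semidefinite form in $\chi$. This proves \eqref{eq:rep}.

b) Take as origin a maximizer of the index on the compact convex set $\mathcal T$. By \eqref{eq:taylor}, $\ell\ge0$ on $\mathcal T$. Then \eqref{eq:ball} and \eqref{eq:rep} give $\mathcal D+an_\theta r^2|v|^2\in\mathcal C$. Adding $an_\theta r^2$ times \eqref{eq:lyap} proves b).

c) Take the given point as origin, and let $\alpha=an_\theta r$. Since $g_\circ=g_*+O(\sqrt r)$ and $\alpha=O(r)$, the hypothesis gives $\ell\pm\alpha\theta_i\in\mathcal L$ for all $i$. By \eqref{eq:ball},
\[
2n_\theta r\,(\ell-a|\theta|^2)=\sum_i\big((r-\theta_i)(\ell+\alpha\theta_i)+(r+\theta_i)(\ell-\alpha\theta_i)\big)\in\mathcal Q.
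\]
So \eqref{eq:rep} shows that \eqref{eq:sdp} is feasible at $\rho(\Theta(0))$, and hence for all $\rho\ge\rho_\Sigma$. The other implication is Theorem~\ref{thm:test}a).
\end{proof}

\begin{remark}\label{rem:sign}
For $Q\preceq0$ and convex $\mathcal T$, one can also certify positive definite storage functions. Require $\mathcal D-\epsilon|v|^2\in\mathcal C$ for some $\epsilon>0$, and $P(\theta)\succ0$ at one point of $\mathcal T$. Setting $u=0$ gives a strict Lyapunov inequality on $\mathcal T$, so $P(\theta)$ cannot lose definiteness there. Under the hypotheses of Theorem~\ref{thm:det}, all consistent systems are stable, and adding small multiples of \eqref{eq:lyap} shows that these requirements leave $\hat\rho$ unchanged.
\end{remark}

\section{Exact verification from long input-state trajectories}
We now show that a long random experiment satisfies the condition in Theorem~\ref{thm:det}c). Only the samples whose noise is close to its bound matter. To first order they define a linear program, which the next lemma shows to have a well-conditioned optimal vertex.

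We use two elementary bounds. A scalar Gaussian variable of variance $\sigma^2$ lies within $t$ of a given point with probability at most $t/\sigma$. If $\nu$ is uniform on the unit sphere of $\R^q$ and $|a|=1$, then
\begin{align}\label{eq:sphere}
\Pr(|a^\top\nu|\le t)\le\sqrt q\,t.
\end{align}

\begin{lemma}\label{lem:lp}
Let $q\le d$, $n_\theta=qd$, $H\ge\max\{M,n_\theta,2\}$, and let $g\in\R^{q\times d}$ with $|g|=1$. Let $\nu_1,\dots,\nu_M$ be independent and uniform on the unit sphere of $\R^q$. Given these, let $\mathbf z=(z_1,\dots,z_M)\in\R^{dM}$ be Gaussian with $\mathbb E|\mathbf z|^2\le H$ and covariance at least $H^{-1}I$. Let $b$ be uniform on $[0,1]^M$ and independent of all these variables. Put $\phi_k=\nu_kz_k^\top$ and $\mathcal P(b)=\{\xi\mid\langle\phi_k,\xi\rangle\le b_k\text{ for all }k\}$.

With probability at least $1-c/H$, the following holds. If
\begin{align}\label{eq:bounded}
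\max_k\langle\phi_k,\xi\rangle\ge|\xi|/H\quad\text{for all }\xi,
\end{align}
then there is an index set $\mathcal I$ such that
\begin{enumerate}
\item[i)] $(\phi_k)_{k\in\mathcal I}$ is a basis of $\R^{q\times d}$ with smallest singular value at least $H^{-c}$;
\item[ii)] $g=\sum_{k\in\mathcal I}\lambda_k\phi_k$ with all $\lambda_k\ge H^{-c}$;
\item[iii)] for $\|b'-b\|_\infty\le H^{-c}$, the solution of $\langle\phi_k,\xi\rangle=b_k'$, $k\in\mathcal I$, lies in $\mathcal P(b')$.
\end{enumerate}
\end{lemma}

\begin{proof}
We discard a fixed number of events of probability at most $c/H$.

\emph{Step 1: The optimal basis.} Call $\mathcal I$ a \emph{strict basis} if $(\phi_k)_{k\in\mathcal I}$ is a basis, $g=\sum_{\mathcal I}\lambda_k\phi_k$ with all $\lambda_k>0$, and the point $\xi$ at which the constraints in $\mathcal I$ are tight satisfies all others strictly. Then $\xi$ is the unique maximizer of $\langle g,\cdot\rangle$ on $\mathcal P(b)$, so there is at most one strict basis.

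Almost surely, any $n_\theta$ of $g,\phi_1,\dots,\phi_M$ are linearly independent, because rank-one matrices span $\R^{q\times d}$. Almost surely, no $n_\theta+1$ constraints are tight at one point. Hence \eqref{eq:bounded} almost surely implies that a strict basis exists. By Markov's inequality and a union bound, we may assume
\begin{align}\label{eq:good}
|\mathbf z|\le H,\qquad H^{-2}\le b_k\le1-H^{-2}\quad\text{for all }k.
\end{align}
Then $\sum_k|z_k|\le H^2$. Under \eqref{eq:bounded} we have $|\xi|\le H$, and $\sum_{\mathcal I}\lambda_kb_k=\langle g,\xi\rangle$ gives $\lambda_k\le H^3$.

\emph{Step 2: The multipliers are spread out.} Let $N_\lambda$ be the matrix with columns $\lambda_k\nu_k$. We show that, for some $\mu=H^{-c}$, we may assume
\begin{align}\label{eq:spread}
N_\lambda N_\lambda^\top\succeq\mu^2I\quad\text{for all }\lambda\in[0,H^3]^M\text{ with }\sum_k\lambda_k\phi_k=g.
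\end{align}
For $q=1$ this follows from $1=|g|\le|N_\lambda||\mathbf z|$. Let $q\ge2$. For some $\eta=H^{-c}$ we may assume:
\begin{enumerate}
\item[(A)] for every unit vector $a$, at most $3q/2$ indices satisfy $|a^\top\nu_k|\le\eta$;
\item[(B)] $\sigma_{\min}(\nu_k\ \ \nu_l)\ge\eta$ for all $k\ne l$;
\item[(C)] $|(I-\nu_k\nu_k^\top)g|\ge\eta$ for all $k$.
\end{enumerate}
Indeed, let $h=\lceil3q/2\rceil$. An $\eta$-net of the sphere and \eqref{eq:sphere} bound the probability that (A) fails by
\[
M^h(3/\eta)^q(2\sqrt q\,\eta)^h\le(6M\sqrt q\,\eta^{1/3})^h.
\]
The left side of (B) is at least $|a^\top\nu_l|/\sqrt2$ for a unit vector $a\perp\nu_k$. The left side of (C) is at least $|a^\top\nu_k|/\sqrt q$ for a unit vector $a$ orthogonal to a leading left singular vector of $g$. So \eqref{eq:sphere} applies to both.

Suppose that $\lambda$ violates \eqref{eq:spread} with $\mu=\epsilon\eta$, where $\epsilon\le\eta/(2H^2)$. By (A), at most $3q/2$ of its entries are $\ge\epsilon$. By (C), $g$ has distance at least $\eta$ from each line $\R\phi_k$, so at least two entries are $\ge\eta/H^2$. Round $\lambda$ down to a vector $\tilde\lambda$ of multiples of $\epsilon$. It has at most $3q/2$ nonzero entries, two of which are $\ge\eta/(2H^2)$, and
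\begin{align}\label{eq:near}
\Big|\sum_k\tilde\lambda_k\phi_k-g\Big|\le\epsilon H^2.
\end{align}
There are at most $(2H^4/\epsilon)^{3d/2}$ such grid vectors. For a fixed one, and given the $\nu_k$, the sum in \eqref{eq:near} is Gaussian with covariance at least $H^{-1}N_{\tilde\lambda}N_{\tilde\lambda}^\top\otimes I_d$. By (B), this covariance has $2d$ eigenvalues of size at least $\eta^4/(4H^5)$. So \eqref{eq:near} has probability at most $(2\epsilon H^5/\eta^2)^{2d}$. The union bound is at most $(H^c\sqrt\epsilon)^d$, which is below $1/H$ if $\epsilon$ is a sufficiently high fixed power of $1/H$. This proves \eqref{eq:spread}.

\emph{Step 3: No multiplier is small.} Fix the $\nu_k$ and a new parameter $\epsilon>0$. Let $\Omega$ be the set of $(\mathbf z,b)$ that satisfy \eqref{eq:good} and have a strict basis $\mathcal I$ with
\[
|\xi|\le H,\qquad N_\lambda N_\lambda^\top\succeq\mu^2I,\qquad\min_{\mathcal I}\lambda_k\le\epsilon.
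\]
We deform each point of $\Omega$ so that all its multipliers grow by $t$. Restrict $\lambda$ and $N_\lambda$ to $\mathcal I$, and let $Y$ have the rows $z_k^\top$, $k\in\mathcal I$. Then $N_\lambda Y=g$. Let $\mathcal A(Y)$ be the square matrix with columns $\operatorname{vec}\phi_k$, $k\in\mathcal I$, and let $\mathbf 1$ be the vector of ones. Define $T_t(\mathbf z,b)=(\mathbf z',b')$ by
\[
U_t=I+tN_\lambda^\dagger N_{\mathbf 1},\qquad Y'=U_t^{-1}Y,\qquad b'_{\mathcal I}=\mathcal A(Y')^\top\operatorname{vec}\xi,
\]
leaving the indices outside $\mathcal I$ unchanged. Since $N_\lambda U_t=N_{\lambda+t\mathbf 1}$, we have $N_{\lambda+t\mathbf 1}Y'=g$.

Let $\Omega_t$ be the part of $\Omega$ where $\det\mathcal A(Y')\ne0$. The image of a point of $\Omega_t$ has the same strict basis $\mathcal I$, the same maximizer $\xi$, and the multipliers $\lambda+t\mathbf 1$. From these one recovers $U_t$, $Y$ and $b$. So $T_t$ is injective on $\Omega_t$.

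To find its Jacobian, regard $g$ as a variable and factor the map $(Y,g)\mapsto(Y',g)$ as
\[
(Y,g)\mapsto(Y,\lambda)\mapsto(Y',\lambda+t\mathbf 1)\mapsto(Y',g).
\]
The three determinants are $1/\det\mathcal A(Y)$, $(\det U_t)^{-d}$ and $\det\mathcal A(Y')$. As $g$ is preserved, their product is the Jacobian of $Y\mapsto Y'$. For fixed $\mathcal I$, the matrix $Y'$ does not depend on $b$, and $b_{\mathcal I}\mapsto b'_{\mathcal I}$ contributes $\det\mathcal A(Y')/\det\mathcal A(Y)$. Hence the Jacobian of $T_t$ is
\[
(\det U_t)^{-d-2n_\theta}\,\pi(t)^2,\qquad\pi(t)=\frac{\det\mathcal A(\operatorname{adj}(U_t)Y)}{\det\mathcal A(Y)}.
\]
Here $\pi$ is a polynomial of degree less than $n_\theta^2$ with $\pi(0)=1$. Expanding it in Legendre polynomials and applying Cauchy--Schwarz gives $\int_0^{t_*}\pi^2\,dt\ge t_*/n_\theta^4$ for every $t_*>0$.

We have $\|U_t-I\|\le t\sqrt H/\mu$. The logarithm of the density of $\mathbf z$ is $3H^2$-Lipschitz on $|\mathbf z|\le2H$. So there is $t_*=H^{-c}$ such that, for $0\le t\le t_*$, the matrix $U_t$ is invertible, $b'\in[0,1]^M$, the density drops by at most a factor two, and $(\det U_t)^{-d-2n_\theta}\ge1/2$. Changing variables and integrating over $t$ gives
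\[
\frac{t_*}{4n_\theta^4}\Pr(\Omega)\le\int_0^{t_*}\Pr(T_t\Omega_t)\,dt\le\int_0^{t_*}\Pr\big(\text{a strict basis has }t<\min_{\mathcal I}\lambda_k\le t+\epsilon\big)\,dt\le\epsilon.
\]
We take $\epsilon=t_*/(4H^5)$ and discard $\Omega$. This proves ii).

\emph{Step 4: The basis is stable.} Fix $\nu_k$ and $\mathbf z$ that satisfy \eqref{eq:bounded}. On $[0,2]^M$, the optimal value $V(b)=\max_{\mathcal P(b)}\langle g,\cdot\rangle$ is concave and nondecreasing, with values in $[0,2H]$. Its slope in $b_k$ is therefore at most $4H^3$ for $b_k\ge H^{-2}/2$. Let $h=\epsilon/(16H^5)$ and
\[
\sigma_k=2V(b)-V(b+he_k)-V(b-he_k)\ge0.
\]
The integral of $\sigma_k$ over $b_k\in[H^{-2},1]$ telescopes and is at most $4H^3h^2$. By Markov's inequality, we may assume $\sigma_k\le\epsilon h/4$ for all $k$, at the cost of probability $16MH^3h/\epsilon\le1/H$.

Extend $\lambda$ by zeros. The function $\psi(y)=V(b)+\lambda^\top y-V(b+y)$ is convex and nonnegative, and $\psi(he_k)+\psi(-he_k)=\sigma_k$. Hence $\psi\le\epsilon h/4$ for $\|y\|_1\le h$. Let $\|y\|_1\le h/2$, and let $\lambda'$ be an optimal multiplier for $b+y$. Then $\lambda-\lambda'$ is a subgradient of $\psi$ at $y$, so
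\[
\tfrac h2(\lambda_k-\lambda_k')\le\psi(y+\tfrac h2e_k)-\psi(y)\le\epsilon h/4.
\]
Thus $\lambda_k'>0$ for all $k\in\mathcal I$. By complementary slackness, all constraints in $\mathcal I$ are tight at the maximizer for $b+y$. This proves iii). The two maximizers differ by $\mathcal A(Y)^{-\top}y_{\mathcal I}$ and have norm at most $2H$. Hence $\|\mathcal A(Y)^{-1}\|\le8H\sqrt{n_\theta}/h$, which proves i).
\end{proof}

This leads to the main result of the paper.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Let Assumption~\ref{ass:sys} hold, and consider the bounds \eqref{eq:sample} with $0<\bar w\le\kappa$. Let $x_0=0$, let $u_k\sim\mathcal N(0,I)$, and let $\hat w_k$ be uniform in the ball of radius $\bar w$, all independent. If $0<\delta<1$ and $N\ge(\kappa/\delta)^c$, then the following holds with probability at least $1-\delta$.
\begin{enumerate}
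\item[a)] $Z$ has full row rank, and $0\le\hat\rho-\rho_*\le(\kappa/\delta)^c\,\bar w/N$.
\item[b)] Let the system be regular with $|g_*|\ge1/\kappa$. Then, for every $\rho$, the SDP \eqref{eq:sdp} is feasible if and only if all systems consistent with the data are $\rho$-dissipative. In particular, $\hat\rho=\rho_\Sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
We write $\poly$ for a quantity bounded by a fixed power of $\kappa/\delta$, and we choose the exponent in the bound on $N$ last. It suffices to bound the failure probability by an absolute multiple of $\delta$.

Write $\hat w_k=\bar w(1-t_k)\nu_k$ with $|\nu_k|=1$, and put $\phi_k=\nu_kz_k^\top$. The variables $t_k,\nu_k,z_k$ are independent for each $k$, and $t_k$ has density $q(1-t)^{q-1}\le q$ on $[0,1]$. Place the origin at the true system and put $\theta=\bar w\xi$. The $k$th noise bound is $|a_k(\xi)|\le1$, where $a_k(\xi)=(1-t_k)\nu_k+\xi z_k$. Equivalently,
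\begin{align}\label{eq:curved}
\langle\phi_k,\xi\rangle\le t_k-\eta_k(\xi),\qquad\eta_k(\xi):=|a_k(\xi)|-\nu_k^\top a_k(\xi)\ge0.
\end{align}

Given the noise, the $z_k$ are jointly Gaussian with $\mathbb E|z_k|^2\le\kappa^c$. Call a set of times \emph{spaced} if its elements are at least $n$ and differ by more than $2n$. On a spaced set, the joint conditional covariance of the $z_k$ is at least $\kappa^{-c}I$. Indeed, the inputs at times $k-n,\dots,k+n$ can produce any value of $z_k$ from rest and return the state to zero, at a cost $O(|z_k|)$. These windows are disjoint, so the map from the inputs to the selected $z_k$ has a right inverse of norm $O(1)$.

\emph{Step 1: The diameter.} Let $\mathcal S_1$ be the set of times of the $M_1$ smallest $t_k$, with $M_1=\poly$ chosen below. It is a uniformly random set, so it is spaced except with probability $\poly/N$. The $t_k$ are stochastically smaller than uniform variables on $[0,1]$. Hence $\max_{\mathcal S_1}t_k\le M_1/(\delta N)$ except with probability $\delta$.

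Condition on all $t_k$, and fix $\xi$ with $|\xi|=1$. For $k\in\mathcal S_1$, given the inputs before time $k-n$ and the noise before time $k$, the vector $z_k$ has covariance at least $\kappa^{-2}I$. Some row of $\xi$ has norm at least $1/\sqrt q$, so $|\xi z_k|\ge1/(2\kappa\sqrt q)$ with probability at least $1/2$. By \eqref{eq:sphere} and symmetry,
\[
\langle\phi_k,\xi\rangle\ge2\beta,\qquad\beta:=1/(8\kappa q),
\]
with conditional probability at least $1/8$. This fails for all $k\in\mathcal S_1$ with probability at most $(7/8)^{M_1}$.

Except with probability $\delta$, we have $\max_{\mathcal S_1}|z_k|\le\bar z:=\kappa^c\sqrt{M_1/\delta}$. Choose $M_1=\poly$ such that $(3\bar z/\beta)^{n_\theta}(7/8)^{M_1}\le\delta$. A union bound over a $(\beta/\bar z)$-net of the unit sphere then gives
\begin{align}\label{eq:cover}
\max_{k\in\mathcal S_1}\langle\phi_k,\xi\rangle\ge\beta|\xi|\quad\text{for all }\xi.
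\end{align}
In particular, $Z$ has full row rank, and
\begin{align}\label{eq:radius}
\langle\phi_k,\xi\rangle\le t_k\text{ for all }k\in\mathcal S_1\quad\Longrightarrow\quad|\xi|\le r_1:=\frac{M_1}{\beta\delta N}.
\end{align}
By \eqref{eq:curved}, $r\le2\bar wr_1$. The true noise satisfies its bounds strictly almost surely, so Theorem~\ref{thm:det}a) proves a).

\emph{Step 2: The relevant samples.} For $\bar t>0$, independence of $t_k$ and $z_k$ gives
\[
\Pr\big(\bar t<t_k\le r_1|z_k|\text{ for some }k\big)\le Nq\,r_1^2\max_k\mathbb E|z_k|^2/\bar t.
\]
Choose $\bar t=\poly/N$, with $\bar t\ge r_1\ge1/N$, such that this is at most $\delta$. Let $\mathcal S=\{k\mid t_k\le\bar t\}\supseteq\mathcal S_1$. Outside the event above, every $\xi$ with $|\xi|\le r_1$ satisfies the noise bounds for $k\notin\mathcal S$, because $|a_k(\xi)|\le1-t_k+r_1|z_k|$. Except with probability $\delta+\poly/N$, the set $\mathcal S$ is spaced and has $M\le Nq\bar t/\delta=\poly$ elements.

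\emph{Step 3: The linear program.} Condition on such a set $\mathcal S$ and on the noise outside it. The variables $b_k=t_k/\bar t$, $k\in\mathcal S$, are independent, and each has total variation distance at most $q\bar t$ from the uniform distribution on $[0,1]$. Replacing $\hat w_k$ by $\bar w\nu_k$ for $k\in\mathcal S$ shifts the conditional mean of $\mathbf z=(z_k)_{k\in\mathcal S}$ by at most $\poly\cdot\bar t$ and does not change its covariance. After this replacement, $\mathbf z$ does not depend on $b$.

Hence the law of $((\nu_k)_{\mathcal S},\mathbf z,b)$ is within total variation distance $\poly/N$ of a law as in Lemma~\ref{lem:lp}, for some $H=\poly$ with $H\ge\max\{1/\delta,1/\beta\}$. Moreover, \eqref{eq:cover} implies \eqref{eq:bounded}. Except with probability $c\delta$, we thus have $|\mathbf z|\le H$ and a set $\mathcal I\subseteq\mathcal S$ with properties i)--iii) for $g=g_*/|g_*|$.

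\emph{Step 4: Return to the curved constraints.} Let $k\in\mathcal S$ and $|\xi|\le r_1$. Then $\nu_k^\top a_k\ge1/2$, and therefore
\[
0\le\eta_k(\xi)=\frac{|a_k|^2-(\nu_k^\top a_k)^2}{|a_k|+\nu_k^\top a_k}\le|\xi z_k|^2\le\bar t\cdot\frac{\poly}N.
\]
Map $\xi$ to the solution $\xi'$ of $\langle\phi_k,\xi'\rangle=t_k-\eta_k(\xi)$, $k\in\mathcal I$. By iii), scaled by $\bar t$, we have $\langle\phi_k,\xi'\rangle\le t_k-\eta_k(\xi)$ for all $k\in\mathcal S$. By \eqref{eq:radius}, $|\xi'|\le r_1$. Brouwer's theorem gives a fixed point $\xi_\circ$. By \eqref{eq:curved} and Step 2, $\bar w\xi_\circ\in\mathcal T$, and $|a_k(\xi_\circ)|=1$ for $k\in\mathcal I$.

For $k\in\mathcal I$, put $\phi_k'=a_k(\xi_\circ)z_k^\top$. Every $\bar w\xi\in\mathcal T$ satisfies
\[
\langle\phi_k',\xi-\xi_\circ\rangle=a_k(\xi_\circ)^\top a_k(\xi)-1\le0.
\]
Also $|\phi_k'-\phi_k|\le(\bar t+r_1H)H=\poly/N$. By i) and ii), every $g$ with $|g-g_*|\le H^{-c}|g_*|$ is a nonnegative combination of the $\phi_k'$. So $\bar w\xi_\circ$ maximizes $\langle g,\cdot\rangle$ over $\mathcal T$ for all these $g$. Since $r\le\poly/N$ and $|g_*|\ge1/\kappa$, Theorem~\ref{thm:det}c) applies and proves b).
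\end{proof}

\begin{remark}\label{rem:g}
The noise need not be small: any $\bar w>0$ and any $g_*\ne0$ are covered by enlarging $\kappa$. For the $\mathcal L_2$-gain of a regular system with $B_w=I$ and $(A,C)$ observable, $g_*\ne0$ is automatic. Indeed, $P_*-A^\top P_*A\succeq C^\top C$ gives $P_*\succ0$. By Lemma~\ref{lem:kernel}, $g_*$ then has rank one in the real case and rank two in the complex case.
\end{remark}

\section{Examples}
We give two analytic examples. The first separates \eqref{eq:sdp} from the earlier tests. The second shows what no efficient test can achieve on arbitrary data.

\subsection*{Example 1}
Consider the $\mathcal L_2$-gain of a minimal realization of $1/(\zeta^2+\frac12)$, with $B_w=I$. Here $\Psi(\omega)=4-1/(\frac54+\cos2\omega)$, so the system is regular with $\omega_*=\pi/2$. By Remark~\ref{rem:g}, $g_*$ has rank two, and the following result applies.

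\begin{proposition}\label{prop:floor}
Let the system be regular with $\operatorname{rank}g_*=2$. There is $c_*>0$, independent of the data and of $N$, with the following property. If $|\hat w_k|<\bar w$ and $|z_k|\le\bar z$ for all $k$, then every set \eqref{eq:Etau} contains a system of index at least $\rho_*+c_*\min\{1,\bar w^2/\bar z^2\}$.
\end{proposition}

\begin{proof}
Place the origin at the true system, and let $f(\theta)=\langle g_*,\theta\rangle-a|\theta|^2$. By \eqref{eq:taylor} at $\Theta_*$, we can fix $a$ so large that $\rho(\Theta(\theta))\ge\rho_*+f(\theta)$ for $|\theta|\le|g_*|/a$. Let $\theta_\circ$ maximize $f$ on the closed convex set $\mathcal E_\tau\ni0$. Strong concavity gives $f(\theta_\circ)\ge a|\theta_\circ|^2$, and hence $|\theta_\circ|\le|g_*|/a$. It remains to bound $|\theta_\circ|$ from below.

The set $\mathcal E_\tau$ is given by $\|W(\theta)\operatorname{diag}(\tau)^{1/2}\|\le\bar w$, and $\theta=0$ satisfies this strictly. Suppose that $|\theta_\circ|\le0.4\,\bar w/\bar z$. Then $W(\theta_\circ)\operatorname{diag}(\tau)^{1/2}$ has Frobenius norm below $\sqrt2\,\bar w$, so at most one of its singular values equals $\bar w$. By the chain rule, every normal vector of $\mathcal E_\tau$ at $\theta_\circ$ has rank at most one. By optimality, $g_*-2a\theta_\circ$ is such a vector. Hence $2a|\theta_\circ|\ge\sigma_2(g_*)>0$.
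\end{proof}

For bounded inputs, the tests with one scalar multiplier per sample therefore never approach the true gain of this system. The same holds for the test of \cite{Koch20} with $W^\top W\preceq N\bar w^2I$, which corresponds to equal weights. In the experiment of Theorem~\ref{thm:main}, $\bar z^2$ is at most of order $\log N$ with high probability. The error of these tests is then at least of order $1/\log N$. The SDP \eqref{eq:sdp} returns $\rho_\Sigma$ itself, with an error at most of order $1/N$.

\subsection*{Example 2}
We adapt the classical hardness of norm maximization over a parallelotope \cite{Bodlaender}. Take a graph with vertices $1,\dots,n_v$. Let the input have one component for each vertex $i$, one for each edge $ij$, and a further component with label $0$. Let
\[
n=q=1,\quad A=\tfrac12,\quad B=e_0^\top,\quad B_w=1,\quad s=-x^2,\quad\bar w=1,\quad\hat W=0.
\]
This system is regular with $\omega_*=0$ and $\rho_*=4$. For $P_*=2$, the form $L_*$ is $\frac12(x-2e_0^\top u)^2+4(|u|^2-(e_0^\top u)^2)$, so we can take $\kappa=m+1$.

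Let $\epsilon=2^{-m}$. Starting from $x_0=0$, apply the input $e_i/\epsilon$ for each vertex, then $(e_{ij}-e_i+e_j)/\epsilon^3$ for each edge, then $e_0/\epsilon^3$, and finally $0$.

\begin{proposition}\label{prop:hard}
Under sample-wise bounds, deciding from rational data whether all consistent systems are dissipative is coNP-hard. Moreover, let $c,\alpha>0$ be fixed. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes $\rho_\Sigma$ to within $\kappa^cr^{2+\alpha}$ on all instances covered by Theorem~\ref{thm:det}b).
\end{proposition}

\begin{proof}
A system $x_+=ax+b^\top u$ is consistent with the above data if and only if
\[
|b_i|\le\epsilon,\qquad|b_{ij}-b_i+b_j|\le\epsilon^3,\qquad|b_0-1|\le\epsilon^3,\qquad|a-\tfrac12|\le\epsilon^3.
\]
Thus $r=O(\epsilon)$, and Theorem~\ref{thm:det}b) applies for large $m$. The index of such a system is $|b|^2/(1-a)^2$. The convex function $\sum_ib_i^2+\sum_{ij}(b_i-b_j)^2$ is maximized at a vertex of the cube $|b_i|\le\epsilon$. Hence
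\[
\rho_\Sigma=4+4\epsilon^2(n_v+4k_{\max})+O(\epsilon^3),
\]
where $k_{\max}$ is the size of a maximum cut. For large $m$, all consistent systems are $\rho$-dissipative with $\rho=4+4\epsilon^2(n_v+4k-2)$ if and only if $k_{\max}<k$. Also $\kappa^cr^{2+\alpha}/\epsilon^2\to0$, so an approximation of that accuracy determines $k_{\max}$. Deciding whether $k_{\max}\ge k$ is NP-complete \cite{Garey}.
\end{proof}

\section{Conclusion and Outlook}
Verifying dissipativity under sample-wise noise bounds is hard in the worst case. Nevertheless, for stable, controllable, regular systems with nonzero sensitivity, one SDP of polynomial size solves the problem exactly, with high probability, after a random experiment of polynomial length. For arbitrary data with a small consistent set, its error on regular systems is of second order, which is optimal unless $\mathrm P=\mathrm{NP}$. Every certificate that the SDP returns is valid without these assumptions.

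The exponent in Theorem~\ref{thm:main} is large, and we have not tried to optimize it. Open questions include the true sample complexity, exactness for systems with several critical frequencies or for other input and noise distributions, and the extension to input-output data.

\begin{thebibliography}{99}\small
\bibitem{Willems05} J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~De Moor, ``A note on persistency of excitation,'' \emph{Systems \& Control Letters}, vol.~54, 2005.
\bibitem{Persis} C.~De Persis and P.~Tesi, ``Formulas for data-driven control: Stabilization, optimality, and robustness,'' \emph{IEEE Trans. Automatic Control}, vol.~65, 2020.
\bibitem{Informativity} H.~J. van Waarde, J.~Eising, M.~K. Camlibel, and H.~L. Trentelman, ``The informativity approach to data-driven analysis and control,'' arXiv:2302.10488, 2023.
\bibitem{Willems72} J.~C. Willems, ``Dissipative dynamical systems part I: General theory,'' \emph{Arch. Rational Mech. Anal.}, vol.~45, 1972.
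\bibitem{Koch20} A.~Koch, J.~Berberich, and F.~Allg\"ower, ``Verifying dissipativity properties from noise-corrupted input-state data,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2020.
\bibitem{Koch22} A.~Koch, J.~Berberich, and F.~Allg\"ower, ``Provably robust verification of dissipativity properties from data,'' \emph{IEEE Trans. Automatic Control}, vol.~67, 2022.
\bibitem{Waarde22} H.~J. van Waarde, M.~K. Camlibel, P.~Rapisarda, and H.~L. Trentelman, ``Data-driven dissipativity analysis: Application of the matrix S-lemma,'' \emph{IEEE Control Systems Magazine}, vol.~42, 2022.
\bibitem{Slemma} H.~J. van Waarde, M.~K. Camlibel, and M.~Mesbahi, ``From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma,'' \emph{IEEE Trans. Automatic Control}, vol.~67, 2022.
\bibitem{Huang} H.~Huang, M.~K. Camlibel, and H.~J. van Waarde, ``A new noise model for data-driven control: Generalized Frobenius norm bounds,'' arXiv:2606.28557, 2026.
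\bibitem{Bisoffi} A.~Bisoffi, C.~De Persis, and P.~Tesi, ``Trade-offs in learning controllers from noisy data,'' \emph{Systems \& Control Letters}, vol.~154, 2021.
\bibitem{Berberich} J.~Berberich, C.~W. Scherer, and F.~Allg\"ower, ``Combining prior knowledge and data for robust controller design,'' \emph{IEEE Trans. Automatic Control}, vol.~68, 2023.
\bibitem{Martin} T.~Martin and F.~Allg\"ower, ``Dissipativity verification with guarantees for polynomial systems from noisy input-state data,'' \emph{IEEE Control Systems Letters}, vol.~5, 2021.
\bibitem{SchererHol} C.~W. Scherer and C.~W.~J. Hol, ``Matrix sum-of-squares relaxations for robust semi-definite programs,'' \emph{Math. Programming}, vol.~107, 2006.
\bibitem{Gahinet} P.~Gahinet, P.~Apkarian, and M.~Chilali, ``Affine parameter-dependent Lyapunov functions and real parametric uncertainty,'' \emph{IEEE Trans. Automatic Control}, vol.~41, 1996.
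\bibitem{Sherali} H.~D. Sherali and W.~P. Adams, \emph{A Reformulation-Linearization Technique for Solving Discrete and Continuous Nonconvex Problems}. Kluwer, 1999.
\bibitem{Sturm} J.~F. Sturm and S.~Zhang, ``On cones of nonnegative quadratic functions,'' \emph{Math. Operations Research}, vol.~28, 2003.
\bibitem{Li} Y.~Li, J.~Yu, L.~Conger, T.~Kargin, and A.~Wierman, ``Learning the uncertainty sets for control dynamics via set membership: A non-asymptotic analysis,'' arXiv:2309.14648, 2023.
\bibitem{Xu} H.~Xu and Y.~Li, ``On the sample complexity of set membership estimation for linear systems with disturbances bounded by convex sets,'' arXiv:2406.00574, 2024.
\bibitem{Spielman} D.~A. Spielman and S.-H. Teng, ``Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time,'' \emph{J. ACM}, vol.~51, 2004.
\bibitem{Kelner} J.~A. Kelner and D.~A. Spielman, ``A randomized polynomial-time simplex algorithm for linear programming,'' in \emph{Proc. ACM Symp. Theory of Computing}, 2006.
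\bibitem{Rantzer} A.~Rantzer, ``On the Kalman--Yakubovich--Popov lemma,'' \emph{Systems \& Control Letters}, vol.~28, 1996.
\bibitem{Polik} I.~P\'olik and T.~Terlaky, ``A survey of the S-lemma,'' \emph{SIAM Review}, vol.~49, 2007.
\bibitem{Bodlaender} H.~L. Bodlaender, P.~Gritzmann, V.~Klee, and J.~van Leeuwen, ``Computational complexity of norm-maximization,'' \emph{Combinatorica}, vol.~10, 1990.
\bibitem{Garey} M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer, ``Some simplified NP-complete graph problems,'' \emph{Theoretical Computer Science}, vol.~1, 1976.
\end{thebibliography}

\end{document}
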